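# Time-Consistent Mean–Variance Portfolio Selection with Bankruptcy Prohibition and Limited Exposure

Claude

*Autonomous unpublished manuscript*

A continuous-time mean–variance investor with constant risk aversion is considered who cannot commit to a plan and whose wealth must stay nonnegative. The market coefficients are constant. The dollar volatility of the portfolio is subject to a limit, which may be any smooth positive function of time and wealth with at most linear growth. We prove that a subgame-perfect equilibrium exists for every horizon. It is a locally Lipschitz feedback of wealth, obtained from a classical solution of the extended Hamilton–Jacobi–Bellman system. No lower bound on the volatility of wealth is assumed. A constant limit $N\ge1$ binds, at any given positive wealth, on a set of dates of measure $O(1/N)$; at all other dates the equilibrium condition also holds against deviations that exceed the limit. For smooth bounded limits with bounded derivatives that increase with wealth and vanish linearly at zero, the equilibrium is unique in a class defined by derivative bounds. Exact existence with no limit at all is left open.

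**KEY WORDS:** Mean–variance portfolio selection, bankruptcy prohibition, time inconsistency, equilibrium policy, extended HJB system, continuous time

## 1 INTRODUCTION

Markowitz (1952) proposed to rank portfolios by the mean and the variance of the wealth they produce. The dynamic version of his problem was solved by Li and Ng (2000) in discrete time and by Zhou and Li (2000) in continuous time. The resulting strategies have two well-known defects.

The first is that wealth becomes negative with positive probability. Bielecki, Jin, Pliska, and Zhou (2005) removed this defect by imposing nonnegativity as a state constraint, and showed that the efficient strategies then replicate put options.

The second defect, which their strategies retain, is that an investor who solves the problem again at a later date will abandon the original plan. The usual remedy, due to Strotz (1955), is to treat the investor's successive selves as players in a game. Basak and Chabakauri (2010) found the equilibrium of the unconstrained mean–variance game; see also Czichowsky (2013) and Björk, Khapko, and Murgoci (2017). With constant coefficients this equilibrium holds deterministic dollar amounts in the stocks. Terminal wealth is then Gaussian, and the first defect is back.

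Can both defects be removed at once? The analytical answers known to us change the criterion so that the problem becomes homogeneous in wealth. Björk, Murgoci, and Zhou (2014) take risk aversion inversely proportional to wealth, Bensoussan, Wong, Yam, and Yung (2014) add a ban on short sales to that model, and Dai, Jin, Kou, and Xu (2021) use log returns. For the original criterion with constant risk aversion, time-consistent policies under solvency and leverage constraints have been computed by Wang and Forsyth (2011) and by Van Staden, Dang, and Forsyth (2018). To our knowledge it has not been proved that the continuous-time equilibrium behind such computations exists.

There are three obstacles. The extended Hamilton–Jacobi–Bellman (HJB) system is fully nonlinear, and no comparison principle is available for it. Mean–variance preferences are not monotone, so the marginal value of wealth might vanish. Finally, the investor is free to hold no stock, in which case the system degenerates.

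This paper proves existence for every horizon, in a market with constant coefficients, when the dollar volatility of the portfolio is bounded by a smooth positive function $\ell(t,x)$ of at most linear growth. With one stock this covers a ban on borrowing and every leverage limit. It also covers an arbitrarily large constant limit, under which the prohibition of bankruptcy is a genuine state constraint.

Section 2 formulates the game. Section 3 introduces an auxiliary periodic problem and shows that the second moment of terminal wealth is a convex function of its mean. In Section 4 this convexity yields two-sided bounds on the marginal value of wealth. Section 5 contains the main estimate, which keeps the equilibrium exposure away from zero. It alternates between a maximum principle for the value function and a monotonicity formula for the second moment. Section 6 proves existence and shows that a large constant limit seldom binds. Section 7 proves uniqueness, within a class defined by derivative bounds, for a family of limits that restrict both leverage and position size. Section 8 says what remains open.

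The closest existence results belong to general time-inconsistent control. Lei and Pun (2023) solved fully nonlinear equilibrium equations locally in time. Lü, Ma, and Wang (2026a) obtained global classical solutions under uniform ellipticity, for costs that depend on the initial time. For non-exponential discounting, Lü, Ma, and Wang (2026b) showed that a continuous equilibrium may fail to exist when the diffusion degenerates. They proved existence when the degeneracy is confined to a fixed set on which the state is frozen. These global results do not cover a variance term, and their ellipticity conditions exclude a control that can switch off the noise at any state. Wang and Zhang (2026) study position constraints in an exploratory log-return model, assuming that the extended HJB system has a smooth solution.

Two classical devices are used below. One is the collision argument of Karlin and McGregor (1959), which Hobson (1998) used to prove convexity of option prices. The other is the doubling of variables of Kruzhkov (1967) and Ishii and Lions (1990).

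## 2 PROBLEM FORMULATION

The market has a bank account with constant rate $r$ and $m$ stocks driven by an $m$-dimensional Brownian motion $W$. The row vector $B$ of excess returns and the invertible volatility matrix $\sigma$ are constant. The vector $\pi$ of dollar amounts in the stocks must lie in a closed convex cone $\Gamma$, such as $\mathbb R^m$ or $\mathbb R^m_+$. Wealth follows

$$dx(t)=[rx(t)+B\pi(t)]\,dt+\pi(t)'\sigma\,dW(t),\qquad 0\le t\le T. \tag{2.1}$$

We call $|\sigma'\pi|$ the *exposure*. We assume that
$$\theta:=\max\{B\pi:\pi\in\Gamma,\ |\sigma'\pi|\le1\}>0,$$
and write $\bar\pi$ for the unique maximizer. A *limit* is a function

$$\ell\in C^\infty([0,T]\times(0,\infty)),\qquad 0<\ell(t,x)\le C(1+x). \tag{2.2}$$

**Notation.** $C^\alpha$ and $C^{2+\alpha}$ are the parabolic Hölder spaces. For compact intervals, $J'\Subset J$ means that $J'$ lies in the interior of $J$. Positive constants $c$ and $C$ may change from line to line.

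DEFINITION 2.1. An *admissible policy* is a continuous map $\pi:[0,T]\times(0,\infty)\to\Gamma$, locally Lipschitz in $x$ uniformly in $t$, with $|\sigma'\pi|\le\ell$. Its wealth process solves (2.1) until it reaches zero and stays at zero afterwards.

Absorption at zero is forced by the prohibition of bankruptcy, since discounted wealth is a nonnegative martingale under the risk-neutral measure. By (2.2), wealth has moments of all orders. For a constant $\gamma>0$, the self at $(t,x)$ evaluates a policy by

$$J(t,x;\pi)=E_{t,x}\,x(T)-\frac\gamma2\operatorname{Var}_{t,x}x(T).$$

DEFINITION 2.2. An admissible policy $\pi^*$ is an *equilibrium* if, for all $t<T$, $x>0$ and admissible $\pi$,

$$\limsup_{\varepsilon\downarrow0}\frac{J(t,x;\pi^\varepsilon)-J(t,x;\pi^*)}{\varepsilon}\le0, \tag{2.3}$$

where $\pi^\varepsilon$ equals $\pi$ on $[t,t+\varepsilon)$ and $\pi^*$ afterwards.

EXAMPLE 2.1. Take one stock with $\sigma>0$ and $\Gamma=\mathbb R_+$. The limit $\ell=L\sigma x$ confines the fraction of wealth in the stock to $[0,L]$, and $L=1$ forbids borrowing. The limit $\ell\equiv N$ bounds only the dollar position and does not by itself keep wealth positive. $\square$

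We now change units. Let $\tau=\theta^2(T-t)$ be the remaining time, let $\gamma e^{r(T-t)}x$ be the new wealth, and multiply exposures and the limit by $\gamma e^{r(T-t)}/\theta$. A function $a$ of the new variables defines the policy

$$\pi(t,x)=\frac\theta\gamma\,e^{-r(T-t)}\,a\big(\theta^2(T-t),\gamma e^{r(T-t)}x\big)\,\bar\pi. \tag{2.4}$$

The policy of Basak and Chabakauri is $a\equiv1$. In the new units $r=0$ and $\theta=\gamma=1$. The drift of wealth is at most the exposure, with equality exactly for nonnegative multiples of $\bar\pi$. We keep the letters $x$, $T$, $\ell$ for the new wealth, horizon and limit. Condition (2.2) is preserved.

For $\ell,p>0$ and $q\in\mathbb R$ let

$$H(\ell,p,q)=\max_{0\le u\le\ell}\Big(up-\frac12u^2q\Big),\qquad a(\ell,p,q)=\frac{p}{\max\{q,\,p/\ell\}}.$$

The maximum is attained at $u=a$. The function $H$ is $C^1$, with $H_p=a$, $H_q=-a^2/2$ and $H_\ell=(p-\ell q)^+$. Moreover,

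$$aq\le p,\qquad H\ge\frac{ap}2,\qquad H\le\frac{p^2}{2q}\ \text{ if }q>0,\qquad H\ge\ell p\ \text{ if }q\le0. \tag{2.5}$$

The extended HJB system for the value $V$ and the expected terminal wealth $g$ is

$$\begin{cases}V_\tau=H(\ell,p,q),\qquad g_\tau=ak+\tfrac12a^2k_x,\qquad V(0,x)=g(0,x)=x,\\[2pt] p:=V_x,\qquad k:=g_x,\qquad q:=\gamma k^2-p_x,\qquad a:=a(\ell,p,q).\end{cases} \tag{2.6}$$

Our problem has $\gamma=1$. We retain a parameter $\gamma\in(0,1]$ for a rescaling in Section 7.

The following verification result is of the type found in Björk, Khapko, and Murgoci (2017) and Lindensjö (2019).

PROPOSITION 2.1. *Let $\gamma=1$.*

(i) *Let $V,g\in C^{1,2}([0,T]\times(0,\infty))$ solve (2.6), with $p>0$ and $a$ locally Lipschitz in $x$ uniformly in $\tau$. Suppose that $V$ and $g$ have linear growth and extend continuously by zero to $x=0$. Then (2.4) is an equilibrium with value $V$ and mean $g$. At a point where $a<\ell$, (2.3) holds for every $\pi$ that is admissible for some limit.*

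(ii) *If the value and the mean of an equilibrium are $C^{1,2}$ and $V_x>0$, then they solve (2.6) and the equilibrium is given by (2.4).*

*Proof.* (i) Put $h=g^2+2(g-V)$. By (2.6), both $g$ and $h$ solve $f_\tau=af_x+\frac12a^2f_{xx}$. They vanish at $x=0$ and have initial values $x$ and $x^2$. By Itô's formula, localization and the moment bounds, they are the first two moments of terminal wealth. Hence $V=g+\frac12g^2-\frac12h$ is the value.

Let a deviation have exposure $u$ and drift $\beta\le u$ at $(\tau,x)$, and let $X$ be its wealth. It leaves a fixed neighborhood of $x$ within time $\varepsilon$ with probability $O(\varepsilon^j)$ for every $j$. Thus, for $f=g,h$,
$$Ef(\tau-\varepsilon,X_\varepsilon)=f+\varepsilon\big(-f_\tau+\beta f_x+\tfrac12u^2f_{xx}\big)+o(\varepsilon).$$
The deviation is worth $Eg+\frac12(Eg)^2-\frac12Eh$, so the quotient in (2.3) tends to

$$-V_\tau+\beta p-\tfrac12u^2q. \tag{2.7}$$

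This is nonpositive for $u\le\ell$. If $a<\ell$, then $q>0$ and $V_\tau=p^2/(2q)$, so it is nonpositive for all $u\ge0$.

(ii) The same expansions apply. Taking $\pi=\pi^*$ gives the linear equation for $g$ under $\pi^*$ and makes (2.7) vanish. Every feasible position at $(\tau,x)$ is the value of some admissible policy. Hence $\pi^*$ maximizes (2.7), which for $p>0$ forces $\beta=u=a$. $\square$

## 3 THE PROBLEM WITH A PERIODIC LIMIT

We shall produce absorption at zero by making the limit very small on an interval of negative wealth. This avoids boundary conditions. In Sections 3–5, $\ell$ is smooth and positive on $[0,T]\times\mathbb R$ and periodic in $x$. No estimate will depend on the period.

A solution of (2.6) on $[0,T']\times\mathbb R$, with $T'\le T$, is called *regular* if $V-x$ and $g-x$ have the period of $\ell$, if $p$ and $g-x$ belong to some $C^{2+\alpha}$, and if $p,k>0$. Fix such a solution. Then $a$ is bounded and Lipschitz in $x$, and

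$$p_\tau=\tfrac12a^2p_{xx}+ap_x-\gamma a^2kk_x+(p-\ell q)^+\ell_x. \tag{3.1}$$

The *process started from $(\tau,x)$* is the solution of
$$dX_s=a(\tau-s,X_s)(ds+dW_s),\qquad X_0=x,$$
with $W$ now one-dimensional. Put $h=\gamma g^2+2(g-V)$. By (2.6), $g(\tau-s,X_s)$ and $h(\tau-s,X_s)$ are martingales, and $V(\tau-s,X_s)$ is a submartingale. Since also $V_\tau\ge0$,

$$g=EX_\tau,\qquad h=\gamma EX_\tau^2,\qquad g-V=\frac\gamma2\operatorname{Var}X_\tau,\qquad x\le V\le g. \tag{3.2}$$

Define
$$\rho:=\frac pk,\qquad w:=\frac{h_x}{2k}=\gamma g+1-\rho .$$

LEMMA 3.1. *The function $w$ is nondecreasing in $x$. Consequently $g_\tau\ge0$ and*

$$p_\tau\le\tfrac12a^2p_{xx}+a(p_x+\gamma k^2)+(p-\ell q)^+\ell_x. \tag{3.3}$$

*Proof.* Start independent processes $X^i$ from $(\tau,x_i)$, where $x_1<x_2<x_3$. The determinant with rows $(1,g,h)(\tau-s,X^i_s)$ is a sum of products of independent martingales, and so is a martingale. Stop it when two of the processes meet, or at time $\tau$ if none do. In the first case it is zero. In the second it is $\gamma$ times a positive Vandermonde determinant. Its initial value is therefore nonnegative. This says that $h(\tau,\cdot)$ is a convex function of $g(\tau,\cdot)$, that is, $w_x\ge0$.

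Thus $\rho_x\le\gamma k$, and $k_x=(p_x-k\rho_x)/\rho\ge-q/\rho$. Since $aq\le p$, we get $ak_x\ge-k$. Insert this into (2.6) and (3.1). $\square$

LEMMA 3.2. *Suppose that $\ell\le\ell_1$ and that $g$ has oscillation at most $K$ on $[0,T']\times[x-\varepsilon,x+\varepsilon]$. Then, for $0\le\tau\le\tau+t\le T'$,*

$$g(\tau,x)\le g(\tau+t,x)\le g(\tau,x+\varepsilon)+2(1+T)K\ell_1^2\,t\,\varepsilon^{-2}.$$

*Proof.* The first inequality is in Lemma 3.1. By Chebyshev's inequality, the process started from $(\tau+t,x)$ reaches $x\pm\varepsilon$ by time $t$ with probability at most $2\ell_1^2(t+t^2)\varepsilon^{-2}$. Stop the martingale $g(\tau+t-s,X_s)$ at the earlier of this exit and $t$. $\square$

## 4 BOUNDS ON THE MARGINAL VALUE OF WEALTH

In this section $\gamma=1$. The constants in the first three lemmas depend only on $T$. Put $M=2(e^T-1)$ and $D=M+1$.

LEMMA 4.1. *We have $x\le V\le g\le x+M$.*

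*Proof.* Let $Z=\exp(-W_\tau-\tau/2)$, so that $E[ZX_\tau]=x$. By (3.2),
$$(g-x)^2=\operatorname{Cov}(Z,X_\tau)^2\le(e^T-1)\operatorname{Var}X_\tau\le M(g-x).\qquad\square$$

LEMMA 4.2. *For $f=V$ and $f=g$, and $0\le d\le D$,*
$$c\,d^{4/3}\le f(\tau,x+d)-f(\tau,x)\le C\,d^{3/4}.$$

*Proof.* Both functions satisfy $0\le f_\tau\le af_x+\frac12a^2f_{xx}$. Hence $f_\tau\le f_x^2/(2|f_{xx}|)$ wherever $f_{xx}<0$. Let
$$F=f(\tau,x+d)-f(\tau,x)-\varphi(\tau,d),$$
which is periodic in $x$.

First take $\varphi=2De^{3\tau}(d/D)^{3/4}$. By Lemma 4.1, $F\le0$ when $\tau=0$, $d=0$ or $d=D$. At a positive maximum we would have $f_x(x+d)=\varphi_d$, $f_{xx}(x+d)\le\varphi_{dd}<0$, and
$$3\varphi\le f_\tau(x+d)-f_\tau(x)\le\frac{\varphi_d^2}{2|\varphi_{dd}|}=\frac32\varphi,$$
which is impossible.

Next take $\varphi=e^{-3\tau}(d/D)^{4/3}$. Now $F\ge0$ on the same boundary. At a negative minimum, varying the left endpoint gives $f_x(x)=\varphi_d$ and $f_{xx}(x)\le-\varphi_{dd}<0$. Then $3\varphi\le f_\tau(x)-f_\tau(x+d)\le2\varphi$, which is again impossible. $\square$

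LEMMA 4.3. *We have $c\le\rho\le C$.*

*Proof.* Fix $\tau$ and regard $V$ as a function of $\xi=g(\tau,x)$. Then $V_\xi=\rho$, and $V_{\xi\xi}\le1$ by Lemma 3.1. Hence
$$\rho(\xi)-\tfrac12\le V(\xi)-V(\xi-1)\le1+M.$$
Suppose that $\rho_0:=\rho(\xi)\le1$. Let $d\le D$ be the increment of $x$ that raises $\xi$ by $\rho_0$. Lemma 4.2 gives
$$\rho_0\le Cd^{3/4},\qquad cd^{4/3}\le V(\xi+\rho_0)-V(\xi)\le\tfrac32\rho_0^2 .$$
Thus $\rho_0^{16/9}\le C\rho_0^2$, which bounds $\rho_0$ from below. $\square$

PROPOSITION 4.1. *Suppose that $\ell\ge\ell_0>0$ on $[0,T]\times[x_0-\delta,x_0+\delta]$. Then $p(\tau,x_0)$ and $k(\tau,x_0)$ lie between positive constants that depend only on $T$, $\ell_0$ and $\delta$.*

*Proof.* By Lemma 4.3 it suffices to treat $p$, and $k^2\le C_0p^2$. Suppose that at some time two points $x_1,x_2$ satisfy $\ell(x_1)\ge\ell_0$ and

$$\frac\lambda4\le p(x_i)\le4\lambda,\qquad V_{xx}(x_1)\ge Z,\qquad V_{xx}(x_2)\le-Z,\qquad Z>16C_0\lambda^2+\frac{32\lambda}{\ell_0}. \tag{4.1}$$

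Then $q(x_1)\le0$ and $q(x_2)\ge Z$, so (2.5) gives

$$V_\tau(x_1)\ge\ell_0\lambda/4>8\lambda^2/Z\ge V_\tau(x_2). \tag{4.2}$$

For the upper bound, take $\lambda$ large and consider, for $x\in\mathbb R$ and $0\le d\le1$,
$$V(\tau,x+d)-V(\tau,x)-\lambda\big(d-\tfrac12d^{3/2}\big)-(x-x_0)^2 .$$
At a positive maximum we have $\tau,d>0$. Lemma 4.2 gives $d\le C\lambda^{-4}$ and $|x-x_0|\le C\lambda^{-3/2}$. Varying the two endpoints separately yields (4.1) with $x_1=x$, $x_2=x+d$ and
$$Z=\tfrac38\lambda d^{-1/2}-2\ge c\lambda^3 .$$
But $V_\tau(x)\le V_\tau(x+d)$ at the maximum, contrary to (4.2). The function is therefore nonpositive, and $p(\tau,x_0)\le\lambda$.

For the lower bound, take $\lambda$ small and consider

$$V(\tau,x+d)-V(\tau,x)-\lambda\big(d+\tfrac12d^{3/2}\big)+(x-x_0)^2 . \tag{4.3}$$

At a negative minimum we have $\tau,d>0$, $d\le C\lambda^3$ and $|x-x_0|\le C\lambda^2$. Now (4.1) holds with $x_1=x+d$, $x_2=x$ and $Z=\frac38\lambda d^{-1/2}-2\ge c\lambda^{-1/2}$. Since $V_\tau(x+d)\le V_\tau(x)$, this again contradicts (4.2). Hence $p(\tau,x_0)\ge\lambda$. $\square$

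## 5 NONDEGENERACY AND REGULARITY

To keep $a$ away from zero we must bound $V_{xx}$. This calls for a modulus of continuity of $k$, whose own equation degenerates with $a$. We break the circle by improving the two estimates in turn.

In this section $\gamma\in(0,1]$, $I$ is a compact interval, and on $[0,T']\times I$

$$K^{-1}\le p,\,k,\,\ell\le K,\qquad\|\ell\|_{C^2}\le K,\qquad\operatorname{osc}g\le K. \tag{5.1}$$

In particular $w$ has bounded oscillation there. We fix intervals $J'\Subset J\subset I$. Constants, and the meaning of "small", depend only on $K$, $T$, the lengths of the intervals and the gaps between their endpoints, and the constants in the hypotheses. For $\nu\in[0,1]$ write
$$\Lambda(d)=\Lambda_\nu(d)=(\log(e/d))^\nu,\qquad0<d\le1 .$$

LEMMA 5.1. *Let $\omega\ge0$ be continuous on $(0,1]$, with $\int_d^1\omega(s)\,ds/s\le C\Lambda(d)$. Suppose that $w(\tau,x+d)-w(\tau,x)\le\omega(d)$ whenever $x,x+d\in J$. Then, for $x,x+z\in J'$ and small $|z|$,*

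$$|V(\tau,x+z)-V(\tau,x)-p(\tau,x)z|\le Cz^2\Lambda(|z|). \tag{5.2}$$

*Proof.* Choose $\delta\le1$ with $2\delta\le\operatorname{dist}(J',\partial J)$, and put $A_0=\max\{K^2,2K/\delta\}$. For a constant $A$ to be chosen, define
$$\kappa(d)=e^{2A(1-\sqrt d)}\Big(A_0+A\int_d^1\frac{\omega(s)}s\,ds\Big),\qquad\Omega(d)=\int_0^ds\,\kappa(s)\,ds .$$
Then $\kappa\ge A_0$ and

$$G:=-d\,\kappa'(d)\ge A\Theta,\qquad\text{where }\Theta:=\omega(d)+\sqrt d\,\kappa(d). \tag{5.3}$$

Until $A$ is fixed, $C$ depends only on $K$ and $\delta$.

Fix $x_0\in J'$ and a sign $\iota=\pm1$. Let $\psi(y)=K\delta^{-3}(y-x_0)^4$. For $|y-x_0|\le\delta$ and $d:=\iota(y-x)\in[0,\delta]$, consider
$$F=\iota\,[V(\tau,x)-V(\tau,y)]+p(\tau,x)\,d-\Omega(d)-\psi(y).$$
We claim that $F\le0$. The sum of the first two terms is at most $Kd$ and vanishes at $\tau=0$. So at a positive maximum we would have $\tau>0$, $0<d<\delta$, $|y-x_0|<\delta$ and $\psi\le Kd$. The last inequality gives $|\psi'|\le Cd^{3/4}$ and $|\psi''|\le C\sqrt d$.

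Mark values at $y$ by a hat. The first and second order conditions in $x$ and in $y$ read

$$p_x=-\iota\kappa,\qquad p_{xx}\,d\le-G,\qquad p-\hat p=\kappa d+\iota\psi',\qquad-\iota\hat p_x\le\kappa-G+\psi''. \tag{5.4}$$

Since $k=p/\rho$ and $|\rho-\hat\rho|\le\omega(d)+Kd$, we have $|k^2-\hat k^2|\le C\Theta$. Also $q=\gamma k^2+\iota\kappa$. Hence $\iota(\hat q-q)\le C\Theta-G\le0$ if $A$ is large. As $H$ decreases in $q$, the condition $F_\tau\ge0$ gives

$$0\le\iota\,[H(\ell,p,q)-H(\hat\ell,\hat p,q)]+p_\tau d . \tag{5.5}$$

*Case $\iota=1$.* Here $K^2\le q\le2\kappa$. Thus $a=p/q$, $(p-\ell q)^+=0$, and the bracket in (5.5) equals
$$\frac{p^2-\hat p^2}{2q}\le a(p-\hat p)=a(\kappa d+\psi').$$
By (3.3) and (5.4), $p_\tau d\le-\frac12a^2G+a(\gamma k^2-\kappa)d$. The two terms $a\kappa d$ cancel, and (5.5) yields $G\le Cd^{3/4}/a\le C\Theta$.

*Case $\iota=-1$.* Here $-\kappa\le q\le0$, so $a=\ell$ and $H=\ell p-\frac12\ell^2q$. The bracket in (5.5) has modulus at most $C(|p-\hat p|+\kappa d)\le C\Theta$. Also $p_\tau d\le-\frac12\ell^2G+C\kappa d$ by (3.3). Again $G\le C\Theta$.

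For large $A$ both cases contradict (5.3), and the claim follows. Fix such an $A$. Then $\Omega(d)\le Cd^2\Lambda(d)$.

Take $y=x_0$ with each of the two signs. On any interval of length $d\le\delta$ in $J'$, the value of $p$ at either endpoint then exceeds its average by at most $\Omega(d)/d$. Let $\bar p(d)$ be the average of $p$ over $[x,x+d]$. We obtain
$$\bar p(d)\ge p(x)-\frac{\Omega(d)}d,\qquad\bar p\,'(d)=\frac{p(x+d)-\bar p(d)}d\le\frac{\Omega(d)}{d^2}.$$
Since $\bar p(0+)=p(x)$, it follows that $|\bar p(d)-p(x)|\le Cd\Lambda(d)$. This is (5.2) for $z>0$, and the case $z<0$ is symmetric. $\square$

Estimate (5.2) does not yet bound $a$ from below. It does show that the conditional mean of terminal wealth fluctuates at nearly the Brownian rate.

LEMMA 5.2. *Suppose that (5.2) holds on $J$. For $x\in J'$ and small $t\le\tau$, the process started from $(\tau,x)$ satisfies*

$$E\big[g(\tau,x)-g(\tau-t,X_t)\big]^+\ge c_1\sqrt t/\Lambda(t). \tag{5.6}$$

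*Proof.* Let $d$ be small and write $\Lambda=\Lambda(d)$. Let $\bar V$ be the convolution of $V$ in $x$ with an even mollifier of width $d$. Near $J'$, (5.2) gives $|\bar V-V|\le Cd^2\Lambda$ and $|\bar V_{xx}|\le C\Lambda$. For each constant $u\in[0,1/K]$,
$$V_\tau\ge u/K-\tfrac12u^2(K^2-V_{xx}).$$
Mollify this inequality and take $u=c/\Lambda$. Then $\bar V_\tau\ge c/\Lambda$, so for $|y-x|\le d$ and $0\le s\le\tau$,

$$V(\tau,y)-V(\tau-s,y)\ge cs/\Lambda-Cd^2\Lambda. \tag{5.7}$$

Let $S$ be the smaller of $t$ and the exit time of $X$ from $(x-d,x+d)$. By the submartingale property, (5.7) and (5.2),
$$0\le EV(\tau-S,X_S)-V(\tau,x)\le p(\tau,x)\,E(X_S-x)+Cd^2\Lambda-c\,ES/\Lambda .$$
We have $E\int_0^Sa\,ds=E(X_S-x)\le d$. Itô's formula for $(X-x)^2$ therefore gives $E\int_0^Sa^2ds\le3d^2$, and so $E(X_S-x)\le d\sqrt{3ES}$. It follows that $ES\le C_1d^2\Lambda^2$.

Choose $d$ so that $t=8C_1d^2\Lambda(d)^2$. For small $t$ we have $d\ge4Kt$, and hence $d\ge c\sqrt t/\Lambda(t)$. Moreover $P(S=t)\le1/8$ and $E(X_S-x)\le Kt\le d/4$. The latter gives $P(X_S\ne x+d)\ge3/8$. Thus $P(X_S=x-d)\ge1/4$.

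On this last event, $g_\tau\ge0$ implies
$$g(\tau-S,X_S)\le g(\tau,x-d)\le g(\tau,x)-d/K.$$
By optional sampling and Jensen's inequality, the left side of (5.6) is at least $d/(4K)$. $\square$

LEMMA 5.3. *Suppose that (5.2) holds on $J$. Then, for $x_0,x_0+d\in J'$, $0<d\le1$ and $\tau_0\le T'$,*

$$w(\tau_0,x_0+d)-w(\tau_0,x_0)\le C\exp\Big(-c\int_d^1\frac{ds}{s\Lambda(s)}\Big). \tag{5.8}$$

*Proof.* We may assume that $d$ is small. Use $\xi=g(\tau,x)-g(\tau_0,x_0)$ as the space variable, and let $\mu=w_\xi\ge0$. In the variables $(\tau,\xi)$,
$$h_{\xi\xi}=2\mu,\qquad h_\tau=a^2k^2\mu,\qquad\mu(0,\cdot)=\gamma\le1 .$$
By (5.1) and Lemma 3.2, there are constants $\delta,t_0>0$ such that the points with $|\xi|\le2\delta$ and $(\tau_0-t_0)^+\le\tau\le\tau_0$ have $x$ in a fixed interval $J''\Subset J$. In this region $ak\le K^2$ and $\int\mu\,d\xi\le C$. We take $t_0\le1$ so small that (5.6) holds on $J''$ for $t\le t_0$.

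*Step 1: a monotonicity formula.* Let $\Phi$ be the standard normal distribution function, and put
$$\sigma_0=2K^2,\qquad\eta=\frac{|\xi|}{\sigma_0\sqrt t},\qquad\varphi(t,\xi)=2\Phi(-\eta).$$
With $\delta_0$ denoting the Dirac mass at zero,
$$\varphi_t=\frac{\eta\,\Phi'(\eta)}t\ge\frac ct\min\{\eta,1\}\,\varphi,\qquad\varphi_{\xi\xi}=\frac2{\sigma_0^2}\varphi_t-\frac{4\Phi'(0)}{\sigma_0\sqrt t}\,\delta_0 .$$
Let $0\le\chi\le1$ be smooth, equal to one on $[-\delta,\delta]$ and supported in $[-2\delta,2\delta]$. For $d^2\le t\le t_1:=\min\{\tau_0+d^2,t_0\}$ put
$$\tau(t)=\tau_0+d^2-t,\qquad Q(t)=\int\varphi(t,\xi)\,\chi(\xi)\,\mu(\tau(t),\xi)\,d\xi .$$
Since $Q=\frac12\langle h,(\varphi\chi)_{\xi\xi}\rangle$, we may differentiate to get
$$Q'=\int\varphi_t\chi\mu\,d\xi-\tfrac12\langle h_\tau,(\varphi\chi)_{\xi\xi}\rangle .$$
The terms containing derivatives of $\chi$ are bounded, and $a^2k^2\le\sigma_0^2/4$. Therefore

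$$Q'(t)\ge\frac ct\int\min\{\eta,1\}\,\varphi\chi\mu\,d\xi+\frac c{\sqrt t}\,h_\tau(\tau(t),0)-C. \tag{5.9}$$

The first two terms on the right are nonnegative. In particular $Q(s)\ge Q(t)-Cs$ for $s\ge t$.

*Step 2: a gain on each scale.* We show that for $d^2\le t\le t_1/3$,

$$Q(3t)\ge\Big(1+\frac c{\Lambda(t)}\Big)Q(t)-Ct. \tag{5.10}$$

Let $R=c_1\sqrt t/(2\Lambda(t))$. Suppose first that, for every $s\in[2t,3t]$, at least half of $Q(s)$ comes from $|\xi|>R$. There $\eta\ge c/\Lambda(t)$, so (5.10) follows from the first term of (5.9).

Otherwise there is an $s\in[2t,3t]$ with $\int_{-R}^R\mu(\tau(s),\xi)\,d\xi\ge Q(s)/2$. Start the process at time $\tau(s-t)=\tau(s)+t$ from the point $\xi=0$. Let $\Xi$ be its $\xi$-coordinate after time $t$. Then $E\Xi=0$, and the function
$$U(\xi)=E(\xi-\Xi)^+-\xi^+$$
is nonnegative and $1$-Lipschitz. By Lemma 5.2, $U(0)\ge2R$, so $U\ge R$ on $[-R,R]$. The martingale property of $h$ and Taylor's formula give
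$$h(\tau(s-t),0)-h(\tau(s),0)=Eh(\tau(s),\Xi)-h(\tau(s),0)=2\int U(\xi)\,\mu(\tau(s),\xi)\,d\xi\ge R\,Q(s).$$
Thus the second term of (5.9), integrated over $[s-t,s]\subset[t,3t]$, is at least $cQ(s)/\Lambda(t)$. This proves (5.10).

*Step 3: iteration.* We may take $c\le1/2$ in (5.10). If $C_2$ is large, then $\tilde Q(t)=Q(t)+C_2\sqrt t$ satisfies $\tilde Q(3t)\ge(1+c/\Lambda(t))\tilde Q(t)$. Iterating, and using $Q(s)\ge Q(t)-Cs$ for the last incomplete step, we obtain
$$Q(d^2)\le C\,\tilde Q(t_1)\exp\Big(-c\int_{d^2}^{t_1}\frac{ds}{s\Lambda(s)}\Big).$$
Now $\tilde Q(t_1)\le C\sqrt{t_1}$. This is clear if $t_1=t_0$, and otherwise it follows from $\mu(0,\cdot)\le1$. For $c\le1/2$ we also have $\sqrt{t_1}\le\exp(-c\int_{t_1}^1ds/(s\Lambda(s)))$. Hence $Q(d^2)$ is bounded by the right side of (5.8).

Finally, $\varphi(d^2,\xi)\chi(\xi)\ge c$ for $0\le\xi\le Kd$. So the left side of (5.8) is at most $CQ(d^2)$. $\square$

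We now use the standard estimate for Bellman equations; see Wang (1992) and Chapter XIV of Lieberman (1996). Let $f$ be a classical solution of
$$f_\tau=\sup_j\,(A_jf_{xx}+B_jf_x+F_j)\quad\text{on }[0,T']\times J,$$
with affine initial value. Suppose that $A_j\ge c>0$ and that the coefficients are bounded in $C^\alpha$ uniformly in $j$. Then, for some $\alpha'\in(0,\alpha]$, the $C^{2+\alpha'}$ norm of $f$ on $[0,T']\times J'$ is at most $C(1+\operatorname{osc}f)$. For a linear equation this is Schauder's estimate.

PROPOSITION 5.1. *Under (5.1), for every $I'\Subset I$ there are $\alpha,c,C>0$ such that on $[0,T']\times I'$*
$$a\ge c,\qquad\|p\|_{C^{2+\alpha}}+\|g-x\|_{C^{2+\alpha}}\le C .$$
*The constants do not depend on $T'\le T$ or on $\gamma\in(0,1]$.*

*Proof.* Apply Lemmas 5.1 and 5.3 in turn three times, shrinking the interval at each application.

1. Start with a constant $\omega$ and $\nu=1$. Lemma 5.3 gives the modulus $\omega(d)=C(\log(e/d))^{-c_2}$, where we may take $c_2<1$.
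2. This modulus allows $\nu=1-c_2$. Lemma 5.3 now gives $\omega(d)=C\exp(-c(\log(e/d))^{c_2})$.
3. For this modulus $\int_0^1\omega(s)\,ds/s<\infty$, so $\nu=0$ is allowed. Then (5.2) gives $|V_{xx}|\le C$, and (5.8) shows that $w$ is Hölder continuous in $x$.

Thus $q\le C$ and $a\ge c$. The function $k=p/\rho$ is Hölder continuous in $x$. By Lemma 3.2 with $\varepsilon=t^{1/3}$, $g$ is Hölder continuous in $\tau$, and by interpolation so is $k$. The equation
$$V_\tau=\max_{c\le u\le\ell}\big(\tfrac12u^2V_{xx}+uV_x-\tfrac12\gamma u^2k^2\big)$$
takes the form quoted above on writing $u=c+j(\ell-c)$ with $0\le j\le1$. The oscillation of $V$ is bounded by (3.2). Hence $V_{xx}$, and with it $a$, is bounded in a Hölder space. Apply Schauder's estimate first to the equation for $g$ and then to (3.1). $\square$

## 6 EXISTENCE OF EQUILIBRIUM PORTFOLIOS

We return to $\gamma=1$ and first solve the auxiliary problem.

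PROPOSITION 6.1. *For every smooth, positive, periodic $\ell$, system (2.6) has a regular solution on $[0,T]$.*

*Proof.* Let $p$ and $g-x$ be prescribed at some time as periodic $C^{2+\alpha}$ functions, with $p,k\ge c$. On a short time interval consider the pairs $(\tilde p,\tilde g)$ with these initial values and this periodicity for which $\tilde p,\tilde g,\tilde p_x,\tilde g_x$ differ from their initial values by at most $c/2$ in $C^\alpha$. They form a closed convex set. Each pair defines $\tilde k,\tilde q,\tilde a\in C^\alpha$, with $\tilde a$ bounded away from zero. Solve, in this order, the linear equations
$$g_\tau=\tfrac12\tilde a^2g_{xx}+\tilde ag_x,\qquad p_\tau=\tfrac12\tilde a^2p_{xx}+\tilde ap_x-\tilde a^2\tilde k\,g_{xx}+(\tilde p-\ell\tilde q)^+\ell_x .$$

The solutions are bounded in $C^{2+\alpha}$. On an interval of length $t$, they and their first space derivatives therefore differ from their initial values by $O(t^{(1-\alpha)/2})$ in $C^\alpha$. For small $t$ the solution map sends the set into itself. It is compact, and it is continuous by uniqueness for the linear equations. Schauder's fixed point theorem gives a fixed point.

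At the fixed point $p_\tau=\partial_x[H(\ell,p,q)]$. Integrating $V_\tau=H$ in time thus gives $V_x=p$ and a regular solution. Its lifetime depends only on $\ell$, $\alpha$, $c$ and the norms of the data.

By Lemma 4.1 and Proposition 4.1, every regular solution on $[0,T']$ satisfies (5.1) with $K$ independent of $T'$. Proposition 5.1 then bounds the data at time $T'$. The solution can therefore be continued in steps of fixed length up to $T$. $\square$

We can now prove the main result.

THEOREM 6.1. *Let the market coefficients be constant, with $\theta>0$. For every horizon, every constant risk aversion and every limit satisfying (2.2), the mean–variance problem with bankruptcy prohibition has an equilibrium of the form (2.4). In the normalized units, its value $V$ and mean $g$ solve (2.6) classically on $[0,T]\times(0,\infty)$, and there*
$$a>0,\qquad V_x>0,\qquad g_x>0,\qquad x\le V\le g\le x+C\min\{x^{3/4},1\},$$
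*with $C$ depending only on $T$.*

*Proof.* Choose smooth, positive, periodic limits $\ell_n$ such that
$$\ell_n=\ell\ \text{ on }[0,T]\times[1/n,n],\qquad\sup_{[0,T]\times[-1,0]}\ell_n\to0 .$$
Let $(V_n,g_n)$ be given by Proposition 6.1. On each compact interval of $(0,\infty)$, Lemma 4.1 and Proposition 4.1 give (5.1) uniformly for large $n$. By Proposition 5.1, along a subsequence $V_n$, $\partial_xV_n$ and $g_n$ converge locally in $C^{1,2}$ on $[0,T]\times(0,\infty)$. The limit solves (2.6), with $p,k,a>0$ and $a$ locally Lipschitz in $x$. It inherits Lemmas 4.1–4.3 and Proposition 4.1.

It remains to check the boundary values. Fix a small $\varepsilon>0$ and apply Lemma 3.2 at $x=-\varepsilon$, from time zero. Since $g_n(0,0)=0$, we get $g_n(\tau,-\varepsilon)\le o(1)$ as $n\to\infty$. Lemma 4.2 then gives $g(\tau,x)\le C(x+\varepsilon)^{3/4}$ for $0<x\le1$. Letting $\varepsilon\to0$ proves the stated bound. In particular $V$ and $g$ extend continuously by zero to $x=0$, and Proposition 2.1(i) applies. $\square$

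The estimates of Section 4 do not deteriorate as the limit grows. This gives information about the problem in which nonnegative wealth is the only restriction on exposure.

THEOREM 6.2. *In the original units, let $\pi^N$ be an equilibrium constructed in Theorem 6.1 for $\ell\equiv N\ge1$. For every $x>0$ there is a constant $C$, independent of $N$, such that the set*
$$\{t\in[0,T):|\sigma'\pi^N(t,x)|=N\}$$
*has Lebesgue measure at most $C/N$. At every other date, (2.3) holds at $(t,x)$ against every policy that is admissible for some limit, however large.*

*Proof.* In the normalized units the limit is at least $cN$, and the fixed wealth $x$ becomes a smooth curve $y(\tau)$ in a compact subset of $(0,\infty)$. By Proposition 4.1, $c\le p\le C$ along this curve, uniformly in $N$. Together with Lemma 4.1 this gives
$$\int_0^TV_\tau(\tau,y(\tau))\,d\tau=V(T,y(T))-y(0)-\int_0^Tp\,y'(\tau)\,d\tau\le C .$$
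The integrand on the left is nonnegative, and by (2.5) it is at least $cN$ wherever $a=\ell$. This proves the first assertion. The second is contained in Proposition 2.1(i). $\square$

## 7 SPECIAL CASE OF A BOUNDED LIMIT THAT VANISHES AT ZERO

In this section we assume that $\ell$ is smooth on $[0,T]\times[0,\infty)$, that it is bounded together with each of its derivatives, and that

$$\ell_x\ge0,\qquad\ell(t,0)=0<\ell_x(t,0). \tag{7.1}$$

An example is $\ell=N\tanh(Lx/N)$, which limits leverage at low wealth and position size at high wealth. These assumptions are preserved by the change of units, and they make $\ell$ comparable to $x\wedge1$.

THEOREM 7.1. *Under the assumptions of Theorem 6.1 and of this section, there is exactly one equilibrium whose value and mean are $C^{1,2}$ on $[0,T]\times(0,\infty)$ and satisfy, for some constants,*

$$c\le V_x\le C,\qquad|g_x|+(x\wedge1)\big(|V_{xx}|+|g_{xx}|\big)\le C. \tag{7.2}$$

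*Proof. Existence.* In the proof of Theorem 6.1 we may take the $\ell_n$ uniformly Lipschitz in $x$. At a spatial maximum of $p_n$ we have $q_n=k_n^2$. There (3.3) and (2.5) give $\partial_\tau p_n\le(1+|\partial_x\ell_n|)p_n$. Hence $p\le C$.

Proposition 4.1 gives $p\ge c$ for $x\ge1$. For smaller $x$, use (4.3) for the limit function $V$ on $x\ge0$, with the penalty $(x-x_0)^2$ replaced by $((x-1)^+)^4$. A negative minimum cannot occur at $x=0$, because $V(\tau,d)\ge d$. If it occurs at $x\ge1$, the contradiction is the same as before. If $0<x<1$, then $p(x)=p(x+d)$ and $q(x+d)\le0<q(x)$. By (7.1),
$$V_\tau(x+d)\ge\ell(x+d)\,p\ge\ell(x)\,p>V_\tau(x),$$
which is impossible at a minimum. Thus $c\le p\le C$ everywhere, and by Lemma 4.3 the same holds for $k$.

For $x\ge1$, Proposition 5.1 bounds the second derivatives. For $0<\lambda\le1$, the functions $V_n(\tau,\lambda x)/\lambda$ and $g_n(\tau,\lambda x)/\lambda$ form a regular solution of (2.6) with $\gamma=\lambda$ and limit $\ell_n(\tau,\lambda x)/\lambda$. For large $n$ they satisfy (5.1) on $[1/2,2]$, with $K$ independent of $\lambda$. Proposition 5.1 at $x=1$ gives $\lambda(|V_{xx}|+|g_{xx}|)(\tau,\lambda)\le C$. This proves (7.2).

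*Uniqueness.* By Proposition 2.1(ii), two such equilibria solve (2.6). Let $\Delta$ denote the difference of corresponding quantities, and put $Y=|\Delta p|+|\Delta k|$. By (7.2), the pairs $(p,\ell q)$ lie in a compact convex subset of $\{p>0\}$. On this set $a/\ell=p/\max\{\ell q,p\}$ is Lipschitz and bounded away from zero. Hence
$$\Delta V_\tau=A_1\,\Delta p_x+O(\ell Y),\qquad\Delta g_\tau=A_2\,\Delta k_x+O\big(\ell Y+\ell^2|\Delta p_x|\big),$$
where $c\ell^2\le A_1,A_2\le\ell^2$.

Differentiate these identities in $x$ in the weak sense, and test them with $e^{-x}\Delta p$ and $e^{-x}\Delta k$. No boundary term arises at zero, since $\Delta V_\tau$ and $\Delta g_\tau$ are $O(x)$ there. With norms in $L^2(e^{-x}dx)$, Young's inequality gives
$$\frac d{d\tau}\|\Delta p\|^2\le-c\|\ell\,\Delta p_x\|^2+C\|Y\|^2,\qquad\frac d{d\tau}\|\Delta k\|^2\le C\|\ell\,\Delta p_x\|^2+C\|Y\|^2 .$$
Add a large multiple of the first inequality to the second. Gronwall's lemma yields $Y=0$, so the two policies coincide. $\square$

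## 8 CONCLUDING REMARKS

In a market with constant coefficients, time consistency and the prohibition of bankruptcy are compatible with the original mean–variance criterion on every horizon, under any limit satisfying (2.2). The equilibrium holds a single fund and never leaves the stock market while wealth is positive. Its value increases strictly with wealth, although the preferences are not monotone.

We have not proved that an exact equilibrium exists when $\ell=\infty$. Theorem 6.2 gives only approximate equilibria for that problem. The bounds of Section 4 are uniform in a large limit, but the monotonicity formula (5.9) uses an upper bound on the exposure. Removing the limit calls for a positive lower bound on $q$ that is independent of $N$, and we do not know whether one holds for long horizons. Uniqueness outside the setting of Theorem 7.1 is also open. So is the case of random coefficients, since Lemma 3.1 relies on the state being one-dimensional.
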